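\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\operatorname{poly}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Guaranteed Bounds for the Output Distribution of\\ Convolutional Neural Networks in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that bounds, from above and below, the cumulative distribution function (cdf) of the output of a deep convolutional ReLU network with independent random pixels. The bounds hold with certainty and differ by at most $\epsilon$ at every point. For a fixed kernel size and a fixed number of channels and layers per resolution, the running time is polynomial in the number of pixels, in $1/\epsilon$ and in the bit length of the weights. The weights are arbitrary, receptive fields may overlap, and residual networks and U-Nets are covered. Earlier methods with such guarantees take time exponential in the number of pixels or in the side length of the image. For quantized networks, the degree of our polynomial depends only on the dimension of the image. The method extends to Lipschitz activations and to Markov random field noise. It replaces the law of each image tile by a short list of patches, verified against every combination of patches in the neighboring tiles.
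\end{abstract}

\section{Introduction}

Neural networks (NNs) read images in settings where sensor noise is unavoidable and errors are costly. After training, such a network is a known function $f$, and its output
\[
Y=f(X)
\]
is random only through the input $X$. Questions about its reliability become questions about the cdf $F(y)=\pr(Y\le y)$. Monte Carlo simulation estimates $F$ cheaply in any dimension, but its error bars can fail.

\citet{Kofnov} asked for bounds that cannot fail, and constructed them for a broad class of fully connected and convolutional NNs. They enclose the network between two ReLU networks and integrate over the linear regions. Their bounds converge to $F$. Their experiments stop at three random inputs, however, and they name larger networks as a goal.

The obstacle is not one of implementation. Any method that adds up the probabilities of convex regions needs exponentially many regions, even for one convolution followed by pooling (Proposition~\ref{prop:convex}). Dynamic programming over the network is also too expensive: a single $3\times3$ convolution on a square image with $n$ pixels has treewidth at least $\sqrt n$.

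We show that the number of pixels nevertheless causes only polynomial cost. Our algorithm constructs a list of input images whose empirical output distribution is provably close to the true one. The result concerns worst-case complexity. The exponents are large, and we do not propose the algorithm as a practical verifier.

\section{Statement of the Problem}

A NN is a directed acyclic graph with $N$ nodes. Its sources are the \emph{inputs}. Every other node is a \emph{neuron}, which computes a function of its parents. Some neurons are designated as \emph{outputs}. Their values form the vector $f(x)$, and $f(x)\le y$ is understood coordinatewise. The \emph{fan-in} $\Delta$ is the largest number of parents, and the \emph{depth} $L$ is the length of a longest path. We consider two kinds of network.
\begin{itemize}
\item In a \emph{piecewise linear} NN, each neuron applies an activation $\sigma$ to an affine function of its parents, where $\sigma$ is affine on $(-\infty,0]$ and on $(0,\infty)$. Examples are ReLU, leaky ReLU, the identity and the step function. Coefficients are rational unless stated otherwise.
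\item In a \emph{$b$-bit} NN, every node takes at most $2^b$ values, and the neurons compute arbitrary functions.
\end{itemize}
We write $\beta$ for a bound on the bit length of the problem and on the time needed to evaluate a neuron.

\begin{definition}[Multiscale NN]\label{def:multi}
Consider $D$-dimensional images with $n=2^{DH}$ pixels. A NN is \emph{$(c,w)$-multiscale} if it has at most $c$ outputs and each node $v$ is given a scale $\ell(v)\in\{0,\dots,H\}$ and a position $p(v)\in 2^{\ell(v)}\mathbb Z^D\cap[0,2^H)^D$ such that:
\begin{enumerate}
\item at most $c$ nodes have the same scale and position;
\item every edge $uv$ satisfies $|\ell(u)-\ell(v)|\le1$ and $\|p(u)-p(v)\|_\infty\le w\,2^{\max\{\ell(u),\ell(v)\}}$;
\item every directed path contains at most $w$ nodes of each scale.
\end{enumerate}
\end{definition}

Thus $c$ counts the channels of all layers at one resolution, and $w$ bounds the kernel radius and the number of layers per resolution. The definition covers convolutions, downsampling and upsampling by a factor of two, residual connections and the skip connections of a U-Net. Max pooling is built from $\max\{u,v\}=u+\mathrm{ReLU}(v-u)$. Global average pooling, or a dense layer with boundedly many neurons, is a pyramid of partial sums. Weights need not be shared. Inputs may sit at any scale, so the image may itself be produced from independent noise by a multiscale generator.

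Except in Corollary~\ref{cor:mrf}, the inputs are independent. For a $b$-bit NN their laws are given as rational tables. For real inputs we assume that, for each input and each $k$, a list of $k$ rationals whose empirical cdf is within $1/k$ of the marginal cdf can be computed in time $\poly(k,\beta)$. Approximate quantiles provide such \emph{quantile lists} for Gaussian laws, piecewise polynomial densities and finitely supported rational laws.

Given a rational $\epsilon\in(0,1)$, we want functions $\underline F,\overline F$ with
\begin{equation}\label{eq:goal}
\underline F(y)\le F(y)\le\overline F(y)\quad\text{and}\quad \overline F(y)-\underline F(y)\le\epsilon\qquad\text{for all }y.
\end{equation}

\paragraph{Our contributions:}
\begin{enumerate}
\item We achieve \eqref{eq:goal} in deterministic polynomial time for piecewise linear multiscale NNs. No bound on the weights or on the density of the output is needed (Theorem~\ref{thm:main}).
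\item We identify a property of the network graph that makes this possible (Theorem~\ref{thm:general}). It also holds, without any geometry, for layered networks with bounded fan-in and bounded overlap of receptive fields.
\item For quantized networks we approximate the output law in total variation, with an exponent of $n/\epsilon$ that does not depend on $c$, $w$ or $b$. We deduce results for Lipschitz activations and for dependent pixels (Section~\ref{sec:ext}).
\item We construct one list of images, of quasi-polynomial length, that serves all choices of weights at once (Theorem~\ref{thm:universal}).
\end{enumerate}

\section{Our Approximation Approach}

Lists may contain repeated entries, and we identify a list with the uniform law on its entries. Call a list $x^1,\dots,x^m$ of input vectors an \emph{$\epsilon$-sample} if
\[
\widehat F(y)=\frac1m\,\#\{j: f(x^j)\le y\}
\]
satisfies $|\widehat F(y)-F(y)|\le\epsilon$ for all $y$. An $\epsilon/2$-sample gives \eqref{eq:goal} with $\underline F=\widehat F-\epsilon/2$ and $\overline F=\widehat F+\epsilon/2$.

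\subsection{Cdf bounds for a multiscale NN with ReLU activations}

\begin{theorem}[Guaranteed bounds in polynomial time]\label{thm:main}
Fix $D,c,w$. There is a deterministic algorithm that, given a piecewise linear $(c,w)$-multiscale NN with independent inputs, computes bounds satisfying \eqref{eq:goal} in time polynomial in $n$, $1/\epsilon$ and $\beta$. If $c$ and $w$ grow polylogarithmically in $n$, the time is $(n/\epsilon)^{\operatorname{polylog}n}\poly(\beta)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The network may have exponentially many linear regions and an exponentially large Lipschitz constant, and $F$ may have jumps.

\begin{example}
Let $X\sim\mathcal N(x_0,\nu^2I)$. \citet{Cohen} show that if a classifier assigns $X$ to a class with probability at least $p>1/2$, then its Gaussian smoothing predicts that class at Euclidean distance less than $\nu\,\Phi^{-1}(p)$ from $x_0$. Here $\Phi$ is the standard normal cdf. They obtain $p$ by sampling, so the certificate may be wrong. With step neurons, the indicator of a class is an output of a piecewise linear NN. For multiscale ReLU classifiers, Theorem~\ref{thm:main} therefore gives a value of $p$ that is certainly valid and within $\epsilon$ of the best possible.
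\end{example}

\subsection{Algorithm for merging and compressing blocks of inputs}

The algorithm uses only the following structure.

\begin{definition}[Cut and context]
A \emph{cut} is a set $S$ of neurons that contains the outputs. A directed path is \emph{$S$-free} if none of its interior nodes lies in $S$. Given a set $A$ of inputs, a neuron $u\in S$ is \emph{near} if an $S$-free path leads from $A$ to $u$, and \emph{far} otherwise. The \emph{context} of $(A,S)$ consists of $A$ and of all inputs from which an $S$-free path leads to a near neuron.
\end{definition}

A cut need not separate the graph. Context inputs outside $A$ may influence both near and far neurons through any number of edges.

\begin{definition}[Schedule]
A \emph{schedule} is a sequence $\cA_0,\dots,\cA_H$ of partitions of the inputs into \emph{blocks}, each refining the next, such that $\cA_H$ has one block. The blocks of $\cA_\ell\setminus\cA_{\ell-1}$ are \emph{new} at stage $\ell$. The schedule has \emph{type $(\kappa,q)$} if
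\begin{enumerate}
\item every block of $\cA_0$ has at most $q$ inputs, and
\item every block $A$ that is new at stage $\ell$ comes with a cut $S$, $|S|\le q$, such that the context of $(A,S)$ is covered by at most $\kappa$ blocks of $\cA_{\ell-1}$.
\end{enumerate}
\end{definition}

The \emph{receptive field} of a node is the set of inputs from which it can be reached.

\begin{proposition}\label{prop:schedule}
The following schedules exist and can be found in polynomial time.
\begin{enumerate}
\item[(a)] A $(c,w)$-multiscale NN has a schedule with $H$ stages, $\kappa=6^D+3^{D+1}$ and $q=c(144w^2)^D$.
\item[(b)] Suppose that the inputs form layer $0$, all edges join consecutive layers, and every node leads to the single output. If the fan-in is at most $\Delta$ and each node's receptive field meets those of at most $\Delta$ nodes of its layer, itself included, then there is a schedule of type $(\Delta^22^\Delta,\Delta+1)$.
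\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:schedule}. In (a) the blocks are image tiles whose side doubles at each stage. The algorithm keeps a list $\Omega_A$ of $m$ assignments for each current block $A$, and treats the blocks as independent.

\paragraph{Merging:} For a new block $A$, let $\Pi_A$ be the Cartesian product of the lists of the blocks merged into it. This introduces no error, but $\Pi_A$ may have $m^\kappa$ entries. It must be shortened to length $m$ before the next stage.

\paragraph{Cutting the network:} For a vector $s$ indexed by $S$, run the network with the change that every neuron reading $u\in S$ receives $s_u$ instead. Let $g_u(x,s)$ be the value that $u$ computes in this run. It involves only coordinates of $s$ that precede $u$ in a fixed topological order. Hence the true values $s(x)$ of the cut neurons are the unique solution of the triangular system
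\begin{equation}\label{eq:system}
s_u=g_u(x,s),\qquad u\in S.
\end{equation}
The far equations do not involve the inputs in $A$. The near equations involve no input outside the context.

\paragraph{Forming tests:} For a $b$-bit NN, choose a list entry for each context block outside $A$, and choose a vector $s$. The entries of $\Pi_A$ that satisfy the near equations form a \emph{test}. For a piecewise linear NN, we replace the far equations by affine ones and ask which entries of $\Pi_A$ put the solution in a given simplex. In both cases, once all other blocks are fixed, every event $\{f\le y\}$ is a disjoint union of few tests (Lemmas~\ref{lem:bits} and~\ref{lem:pl}).

\paragraph{Compressing:} We select $m$ entries of $\Pi_A$ that preserve the frequency of every test up to $\eta$. The neighboring blocks have also been reduced to lists, so there are only $m^a$ tests, with $a$ depending on $\kappa$ and $q$ alone. A selection can be found as soon as
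\[
m\ge4\eta^{-2}\ln(2m^a).
\]
The right side is logarithmic in $m$. One value of $m$, polynomial in $a/\eta$, therefore works at every stage, however long the boundaries between the tiles become.

\begin{algorithm}[h]
\caption{Merge and compress}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} NN, input marginals, schedule, parameters $m$ and $\eta$
\STATE \textbf{OUTPUT:} List of $m$ input vectors
\STATE Approximate the law of each block $A\in\cA_0$ by a list $\Omega_A$ of length $m$
\FOR{$\ell=1,\dots,H$ and each block $A$ that is new at stage $\ell$}
\STATE Form $\Pi_A$ and its tests from the lists of $\cA_{\ell-1}$
\STATE Select a list $\Omega_A$ of $m$ entries of $\Pi_A$ that preserves the frequency of each test up to $\eta$
\ENDFOR
\STATE Return the list of the single block of $\cA_H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let a NN with independent inputs be given with a schedule of type $(\kappa,q)$. For suitable $m$ and $\eta$, Algorithm~\ref{alg} has the following guarantees.
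\begin{enumerate}
\item[(a)] For a piecewise linear NN it returns an $\epsilon/2$-sample in time
\[
\bigl(N(2q\Delta)^L/\epsilon\bigr)^{O(\kappa q^5)}\poly(\beta).
\]
\item[(b)] For a $b$-bit NN of any depth it returns a list whose output law is within $\epsilon/2$ of the law of $f(X)$ in total variation, in time
\[
\bigl(2^{bq}N/\epsilon\bigr)^{O(\kappa)}\poly(\beta).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:analysis} contains the proof. Part (a) rests on a count of linear regions that may be useful elsewhere. On any affine slice of dimension $q$, a piecewise linear NN has at most $N^q(2q\Delta)^{qL}$ regions (Lemma~\ref{lem:regions}). For fixed $q$, bounded fan-in and logarithmic depth, this is polynomial in $N$.

\subsection{Application to general activations and dependent inputs}\label{sec:ext}

\begin{corollary}[Quantized networks]\label{cor:bits}
The output law of a $b$-bit $(c,w)$-multiscale NN with independent inputs can be computed deterministically within $\epsilon$ in total variation in time
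\[
2^{O(bcw^{2D})}\,(n/\epsilon)^{O(1)}\poly(\beta),
\]
where the implied constants depend only on $D$.
\end{corollary}

Since the neurons are arbitrary, a wide local subnetwork between two narrow feature maps counts as one layer. Its width affects only $\beta$.

\begin{corollary}[Lipschitz activations]\label{cor:lip}
Fix $D,c,w$ and $\Gamma\ge1$. Consider a $(c,w)$-multiscale NN with independent inputs whose neurons are $\Gamma$-Lipschitz in the maximum norm. Suppose that all nodes take values in $[-M,M]$ almost surely, and that neurons can be evaluated to accuracy $\delta$ in time $\poly(\beta,M,1/\delta)$. For $\tau\in(0,1)$, one can deterministically compute bounds with
\[
F(y-\tau)-\epsilon\le\underline F(y)\le F(y)\le\overline F(y)\le F(y+\tau)+\epsilon\qquad\text{for all }y
\]
in time $\poly(n,\beta,M,1/\epsilon,1/\tau)$. The shifts apply to every coordinate.
\end{corollary}

This covers tanh, logistic and softmax layers with bounded weights and bounded inputs.

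Independence can also be relaxed. Let $X$ be a Markov random field on the two-dimensional pixel grid, with probabilities proportional to a product of positive rational factors over adjacent pairs. It has \emph{strong spatial mixing} \citep{Weitz} with constants $C,\alpha>0$ if the following holds for all disjoint pixel sets $U,V$. Conditioning on two configurations of $V$ that differ only at distance at least $d$ from $U$ gives laws of $X_U$ within $C|U|e^{-\alpha d}$ in total variation. The Ising model at high temperature is an example.

\begin{corollary}[Dependent pixels]\label{cor:mrf}
Let $D=2$ and fix $b,c,w,C,\alpha$. Suppose that the inputs of a $b$-bit $(c,w)$-multiscale NN are the pixels of such a field, at scale $0$. Then its output law can be computed deterministically within $\epsilon$ in total variation in time $\poly(n,\beta,1/\epsilon)$.
\end{corollary}

Algorithm~\ref{alg} inspects the weights. At quasi-polynomial cost this can be avoided.

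\begin{theorem}[One sample for all weights]\label{thm:universal}
Fix $D,c,w$ and let $n\ge2$. Given only $\epsilon$, $n$ and the scales, positions and marginals of independent inputs, one can deterministically construct a list in time $(n/\epsilon)^{O(\log n)}\poly(\beta)$ that is an $\epsilon$-sample for every piecewise linear $(c,w)$-multiscale NN on these inputs, with arbitrary real weights.
\end{theorem}

These four results are proved in Appendix~\ref{app:rest}.

\section{Limits}

We first show why integration over regions cannot prove Theorem~\ref{thm:main}. The network below is a pointwise layer followed by sum pooling.

\begin{proposition}\label{prop:convex}
Let $X$ be uniform on $[-1,1]^n$ and $f(x)=\|x\|_1$, so that $F(n/2)=1/2$. Every convex subset of $\{f>n/2\}$ has probability at most $e^{-n/8}$. In particular, a ReLU network $\underline f\le f$ with $\pr(\underline f(X)\le n/2)\le3/4$ has at least $e^{n/8}/4$ linear regions.
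\end{proposition}

The additive form of our guarantee is also necessary.

\begin{proposition}\label{prop:hard}
For each $D$ there are $c,w$ for which deciding whether $F(0)>0$ is NP-hard in the setting of Theorem~\ref{thm:main}. Unless $\mathrm P=\mathrm{NP}$, the theorem therefore holds neither with relative error nor with time polynomial in $\log(1/\epsilon)$.
\end{proposition}

Both proofs are in Appendix~\ref{app:limits}.

\begin{remark}
Removing the exponential dependence on the architecture would settle open problems in complexity theory. Every Boolean circuit is a one-pixel ReLU network when $c$ and $w$ may grow. A running time polynomial in these two parameters would thus give $\mathrm P=\mathrm{BPP}$. In Corollary~\ref{cor:bits}, one neuron may be any circuit on $c-1$ bits. Replacing $2^{O(c)}$ by $2^{o(c)}$ would approximate the acceptance probability of such circuits in time $2^{o(c)}\poly(\beta)$, which implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ \citep{Williams}.
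\end{remark}

\section{Related Work}

The closest work on our problem is \citet{Kofnov}, which strengthens the density propagation of \citet{Krapf} to guaranteed bounds. Other approaches split the input space by branch and bound \citep{Boetius} or collect safe and unsafe hulls \citep{Li}. These methods accept arbitrary architectures, which ours does not, but they sum probabilities over regions and so face Proposition~\ref{prop:convex}. PROVEN \citep{Weng} is efficient, but its bounds cannot be refined to a prescribed accuracy. \citet{Wu} estimate expected outputs of wide networks with random weights without sampling. Our guarantee holds for every choice of weights.

Deterministic approximation is known for halfspaces \citep{Gopalan} and for polynomial threshold functions of fixed degree \citep{DeServedio}, and exact inference is possible at bounded treewidth \citep{Lauritzen}. \citet{Coudron} use bounded light cones to estimate single output probabilities of shallow quantum circuits. Our networks have growing depth and treewidth, and their outputs depend on all pixels. We know of no earlier polynomial or quasi-polynomial deterministic algorithm for them.

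Several ingredients are classical. Alternately merging and shortening lists is the merge-and-reduce method \citep{Matousek95}, and Lemma~\ref{lem:select} is the method of conditional expectations \citep{Raghavan}. \citet{Bhattacharyya} propagate random coresets through decomposable probabilistic circuits. The closest work in technique is Nisan's. The construction in Theorem~\ref{thm:universal} is a variant of his generator for branching programs \citep{Nisan92}, and fixing its choices one stage at a time follows \citet{Nisan94}. \citet{INW} treat networks of processors, at a cost governed by the communication across a separator. On an image grid that communication has order $\sqrt n$. The new step here is to condition on compressed neighbors, so that a tile never has to be separated from them.

Lemma~\ref{lem:overlay} uses the standard lexicographic form of Helly's theorem \citep[Section~8.1]{Matousek02}. General counts of linear regions, such as that of \citet{Raghu}, give $N^{O(qL)}$ in place of Lemma~\ref{lem:regions}. That is not polynomial at logarithmic depth.

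\section{Conclusion}

For convolutional networks with a fixed architecture per resolution, the output cdf can be bounded with certainty in time polynomial in the image size and the inverse accuracy. The exponential cost moves from the number of pixels to the size of a local window. It remains open whether the exponent in Theorem~\ref{thm:main} can be made independent of $c$ and $w$, as it is for quantized networks, and whether the tests can be pruned enough for a usable implementation.

\appendix

\section{Analysis of the Algorithm}\label{app:analysis}

\subsection{Preliminary results}

For a list $\Pi$ and a set $T$, let $\Pi(T)$ be the fraction of entries of $\Pi$ that lie in $T$.

\begin{lemma}[Selection]\label{lem:select}
Let $\cT$ be a nonempty family of subsets of a list $\Pi$, let $\eta\in(0,1)$ be rational, and let $m\ge4\eta^{-2}\ln(2|\cT|)$. In time polynomial in $|\Pi|$, $|\cT|$, $m$ and the bit length of $\eta$, one can find a list $\Omega$ of $m$ entries of $\Pi$ with $|\Omega(T)-\Pi(T)|\le\eta$ for all $T\in\cT$.
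\end{lemma}

\begin{proof}
Put $\xi_T(x)=\mathbf 1_T(x)-\Pi(T)$. After choosing $x^1,\dots,x^k$, consider the rational number
\[
\Psi_k=\sum_{T\in\cT}\sum_{e=\pm1}\prod_{j\le k}\Bigl(1+\frac{e\eta}2\,\xi_T(x^j)\Bigr).
\]
The average of $\Psi_{k+1}$ over $x^{k+1}\in\Pi$ is $\Psi_k$. Choosing a minimizer at each step gives $\Psi_m\le\Psi_0=2|\cT|$. All the products are positive, so each is at most $2|\cT|$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
\frac{\eta m}2\,|\Omega(T)-\Pi(T)|-\frac{m\eta^2}4\le\ln(2|\cT|)\le\frac{m\eta^2}4 .\qedhere
\]
\end{proof}

An \emph{event} will mean a set $\{f\le y\}$ for a piecewise linear NN, and any set defined by the value of $f$ for a $b$-bit NN. Let $A$ be new at stage $\ell$. A \emph{background} $x'$ is a choice of one list entry for every block of $\cA_{\ell-1}$ outside $A$. A family $\cT$ of subsets of $\Pi_A$ is \emph{$P$-adequate} if, for every event $E$ and every background $x'$, the section
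\[
\{x\in\Pi_A:(x,x')\in E\}
\]
is a disjoint union of at most $P$ members of $\cT$.

\begin{lemma}[Replacement]\label{lem:replace}
Suppose that, for every new block $A$, the list $\Omega_A$ consists of entries of $\Pi_A$ and satisfies $|\Omega_A(T)-\Pi_A(T)|\le\eta$ on a $P$-adequate family. Then the probabilities of any event under the final list and under the product of the initial lists differ by at most $NP\eta$.
\end{lemma}

\begin{proof}
At stage $\ell$, replace the factors $\Pi_A$ of the product law by $\Omega_A$, one at a time. During the replacement for $A$, the other inputs are independent of those in $A$. They always form a background, because each list already selected consists of entries of the corresponding product. Conditioning on the background shows that the probability of an event changes by at most $P\eta$. Each new block lowers the number of blocks, so there are fewer than $N$ replacements in all.
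\end{proof}

In Lemmas~\ref{lem:bits} and~\ref{lem:pl}, all lists of $\cA_{\ell-1}$ have length $m$. We write $z$ for the restriction of a background to the context. It takes at most $m^\kappa$ values.

\begin{lemma}[Tests for $b$-bit networks]\label{lem:bits}
Let $P=2^{bq}$ and $m\ge P$. A $P$-adequate family with at most $m^{\kappa+1}$ members can be listed in time $m^{O(\kappa)}\poly(\beta)$.
\end{lemma}

\begin{proof}
For every $z$ and every possible vector $s$, take
\[
T(z,s)=\{x\in\Pi_A: g_u(x,z,s)=s_u\text{ for all near }u\}.
\]
Fix a background. By uniqueness in \eqref{eq:system}, the set of $x$ whose true cut vector is $s$ equals $T(z,s)$ if $s$ satisfies the far equations, and is empty otherwise. These sets are disjoint. The cut contains the outputs, so the section of an event is a union of some of them.
\end{proof}

For piecewise linear networks we need two geometric facts. Write $\bigwedge_i\cP_i$ for the common refinement of partitions $\cP_i$, with empty cells discarded.

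\begin{lemma}[Overlay]\label{lem:overlay}
If $\cP_1,\dots,\cP_k$ are finite partitions of $\real^q$ into convex sets, then
\[
\Bigl|\bigwedge_{i\le k}\cP_i\Bigr|\le\sum_{1\le|I|\le q}\Bigl|\bigwedge_{i\in I}\cP_i\Bigr| .
\]
\end{lemma}

\begin{proof}
Let $Z$ contain one point of each cell of the full refinement. For $C\in\cP_i$ put $\widehat C=\operatorname{conv}(Z\cap C)$, a compact subset of $C$. Given a cell $C_1\cap\dots\cap C_k$, let $p$ be the lexicographically smallest point of the nonempty set $\bigcap_i\widehat C_i$.

The set $G$ of points lexicographically smaller than $p$ is convex and nonempty, and it misses $\bigcap_i\widehat C_i$. By Helly's theorem, some subfamily of at most $q+1$ of the sets $G,\widehat C_1,\dots,\widehat C_k$ has empty intersection. It must contain $G$ and at least one other set. Hence $p$ is the lexicographic minimum of $\bigcap_{i\in I}\widehat C_i$ for some $I$ with $1\le|I|\le q$.

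The pair $(I,\bigcap_{i\in I}C_i)$ determines the $C_i$ with $i\in I$, and hence $p$. It therefore determines the original cell, which is the one containing $p$.
\end{proof}

A \emph{pattern} records which neurons have positive preactivation. Its \emph{region} is the set on which it occurs. \emph{Freezing} a pattern means replacing each activation by the affine piece that the pattern selects.

\begin{lemma}[Regions on a slice]\label{lem:regions}
Consider a piecewise linear NN with real coefficients, at most $N$ neurons, fan-in at most $\Delta$ and depth at most $L$. Let its sources be affine functions of $s\in\real^q$. Then it has at most
\[
R_q=N^q(2q\Delta)^{qL}
\]
nonempty regions. Each is defined by at most $N$ strict or weak linear inequalities in $s$, and on it the network agrees with the frozen network. For rational data the regions can be listed in time polynomial in $R_q$ and the bit length.
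\end{lemma}

\begin{proof}
By induction in topological order, a pattern occurs at $s$ exactly when the preactivations of the frozen network have the prescribed signs. These preactivations are affine in $s$, which gives the description of the regions.

For a set $U$ of nodes, let $\cP_U$ partition $\real^q$ by the pattern of $U$ and all its ancestors. Its cells are convex, and $\cP_U=\bigwedge_{u\in U}\cP_{\{u\}}$. Let $r_j$ be the maximum of $|\cP_U|$ over sets of at most $q$ nodes of depth at most $j$, so that $r_0=1$. A set of size $k$ has at most $k^q$ nonempty subsets of size at most $q$. Lemma~\ref{lem:overlay} therefore gives
\begin{equation}\label{eq:overlay}
|\cP_U|\le|U|^q\,r_j
\end{equation}
for every nonempty set $U$ of nodes of depth at most $j$.

Now let $U$ consist of at most $q$ nodes of depth at most $j$. Their parents form a set $U'$ of at most $q\Delta$ nodes of depth at most $j-1$. Each cell of $\cP_{U'}$ splits into at most $2^q$ cells of $\cP_U$. By \eqref{eq:overlay}, $r_j\le(2q\Delta)^qr_{j-1}$. Applying \eqref{eq:overlay} to the set of all neurons proves the count.

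To list the regions, add the neurons in topological order and test both extensions of each partial pattern by linear programming. At most $R_q$ partial patterns survive each step. The coefficients are sums over paths of products of the data, so they have polynomial bit length.
\end{proof}

We use the following result \citep[Theorem~13.22]{BPR}. A family of $r$ real polynomials of degree at most $d\ge2$ in $k$ variables realizes at most $(rd)^{O(k)}$ sign vectors. If the coefficients are rational, these sign vectors can be listed in time $(rd)^{O(k)}$ times a polynomial in the bit length.

\begin{lemma}[Tests for piecewise linear networks]\label{lem:pl}
Let $P=R_q(N+3q)^{q(q+1)}$ and $m\ge P$. There is a $P$-adequate family with at most $m^{C_0\kappa q^2}$ members, where $C_0$ is an absolute integer constant. This holds for real weights. For rational weights the family can be listed in time $m^{O(\kappa q^2)}$ times a polynomial in the bit length of the network and the lists.
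\end{lemma}

\begin{proof}
All bounds increase with $q$, so we may write $q=|S|$. The functions $g_u$ are computed by the \emph{cut network}, in which each $u\in S$ is split into a source $s_u$ and a sink $g_u$. Its \emph{near part} consists of the near sinks and their ancestors, and its \emph{far part} is defined likewise. The parts may overlap. Once its inputs are fixed, each part satisfies Lemma~\ref{lem:regions} as a function of $s$.

\emph{Definition of the tests.} Let $\Lambda$ assign to each far $u$ an affine function $\Lambda_u$ of the coordinates of $s$ that precede $u$. For $x\in\Pi_A$, let $s^\Lambda(x,z)$ be the unique solution of the triangular system
\begin{equation}\label{eq:surrogate}
s_u=g_u(x,z,s)\quad(u\text{ near}),\qquad s_u=\Lambda_u(s)\quad(u\text{ far}).
\end{equation}
The tests are all sets
\[
\{x\in\Pi_A:\operatorname{sign}\lambda_j(s^\Lambda(x,z))=e_j\text{ for }j=0,\dots,q\},
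\]
where $z$ and $\Lambda$ are arbitrary, the $\lambda_j$ are affine functions on $\real^q$, and $e\in\{-1,0,1\}^{q+1}$. They include $\{x:s^\Lambda(x,z)\in\Sigma\}$ for every relatively open simplex $\Sigma$. To see this, extend the vertices of $\Sigma$ to an affine basis and take the barycentric coordinates as the $\lambda_j$.

\emph{Adequacy.} Fix a background, with restriction $z$, and fix $y$. Write $s(x)$ for the true cut vector, and choose a closed box containing $s(x)$ for all $x\in\Pi_A$. The far part does not involve $x$, and it partitions $\real^q$ into at most $R_q$ regions. Intersect one region with the box and with the constraints $s_u\le y_u$ for the outputs $u$. The resulting set $K$ is defined by at most $N+3q$ linear inequalities.

Making all of them weak gives a polytope with at most $(N+3q)^q$ vertices. Triangulate it without new vertices. This partitions it into at most $(N+3q)^{q(q+1)}$ relatively open simplices. A nonnegative affine function on such a simplex is either positive throughout or identically zero. Each simplex therefore lies in $K$ or misses $K$. Taking all regions together, the section of $\{f\le y\}$ is a disjoint union of at most $P$ sets $\{x:s(x)\in\Sigma\}$, with each $\Sigma$ inside one region of the far part.

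For such a $\Sigma$, obtain $\Lambda$ by freezing the pattern of that region. Freezing does not change the graph, so $\Lambda_u$ involves only coordinates that precede $u$. Systems \eqref{eq:system} and \eqref{eq:surrogate} coincide on $\Sigma$. If the solution of either lies in $\Sigma$, it also solves the other. By uniqueness,
\[
\{x:s(x)\in\Sigma\}=\{x:s^\Lambda(x,z)\in\Sigma\},
\]
which is a test.

\emph{Counting and listing.} Fix $z$. Let $\theta$ collect the at most $2(q+1)^2$ coefficients of $\Lambda,\lambda_0,\dots,\lambda_q$. For each $x\in\Pi_A$, list the at most $R_q$ patterns $\pi$ of the near part. Freeze $\pi$ in \eqref{eq:surrogate} and solve by substitution. The coordinates of the solution $s^{\Lambda,\pi}$ are polynomials in $\theta$ of degree at most $q$. Substitute them into the inequalities defining the region of $\pi$, and into the $\lambda_j$. Over all $x$ and $\pi$, this gives at most
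\[
m^\kappa R_q(N+q+1)\le m^{\kappa+1}
\]
polynomials in $\theta$, of degree at most $q+1$.

Their signs determine the tests with parameter $\theta$. Indeed, if $s^{\Lambda,\pi}$ lies in the region of $\pi$, then it solves \eqref{eq:surrogate} and equals $s^\Lambda(x,z)$. This happens for at least one $\pi$, namely the pattern at $s^\Lambda(x,z)$. The signs identify such a $\pi$ and then give the signs of the $\lambda_j(s^\Lambda(x,z))$.

By the result quoted above, there are $m^{O(\kappa q^2)}$ sign vectors, and they can be listed in the stated time. The $m^\kappa$ choices of $z$ and the $3^{q+1}$ choices of $e$ do not change the form of this bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

We may assume $\kappa,q\le N$ and discard stages with no new block. In case (a), take $P$ from Lemma~\ref{lem:pl} and $a=C_0\kappa q^2$. In case (b), take $P=2^{bq}$ and $a=\kappa+1$. Put
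\[
\eta=\frac{\epsilon}{4NP},\qquad t=4(a+1),
\]
and let $m_0$ be the least power of two with $m_0\ge(t/\eta^2)^2$. Set $m=m_0^q$ in case (a) and $m=m_0$ in case (b). In particular $m\ge P$.

\emph{Initial lists in case (a).} Replace the inputs one at a time by their quantile lists of length $m_0$. When all other inputs are fixed, Lemma~\ref{lem:regions} with $q=1$ shows that the section of $\{f\le y\}$ is a disjoint union of at most $R_1\le P$ intervals. The probability of any interval changes by at most $2/m_0$, since a uniform bound on cdfs also bounds their left limits. The total error is at most $2NP/m_0\le\epsilon/4$. For a block of $\cA_0$, take the product of its quantile lists. Its length divides $m$, so we repeat it to length $m$.

\emph{Initial lists in case (b).} A block of $\cA_0$ takes at most $P$ values. Round their probabilities up or down to multiples of $1/m$ that sum to one. The total variation error over all blocks is at most $NP/m\le\epsilon/4$.

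\emph{The stages.} Lemmas~\ref{lem:bits} and~\ref{lem:pl} give $P$-adequate families with $|\cT|\le m^a$. We have
\[
4\eta^{-2}\ln(2|\cT|)\le t\eta^{-2}\ln m\le\sqrt m\,\ln m\le m,
\]
so Lemma~\ref{lem:select} performs every selection. By Lemma~\ref{lem:replace} the stages add an error of at most $NP\eta=\epsilon/4$. Every event therefore has error at most $\epsilon/2$.

\emph{Running time.} There are fewer than $N$ selections. List entries are concatenations of initial entries, so their coordinates do not grow in bit length. In case (a), the time is $m^{O(\kappa q^2)}\poly(\beta)$ with $m=(N(2q\Delta)^L/\epsilon)^{O(q^3)}$. In case (b), it is $m^{O(\kappa)}\poly(\beta)$ with $m=(2^{bq}N/\epsilon)^{O(1)}$. \qed

\section{Proof of the Remaining Results}\label{app:rest}

\subsection{Proposition \ref{prop:schedule}}\label{app:schedule}

(a) Distances are in the maximum norm. Consider a directed path whose nodes all have scale at most $j$. Each node belongs to at most two of its edges, so the distance between its ends is at most
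\begin{equation}\label{eq:reach}
2w\sum_{v\text{ on the path}}2^{\ell(v)}\le2w^2\sum_{i\le j}2^i<4w^22^j .
\end{equation}
Let $\rho$ be the power of two in $[24w^2,48w^2)$. An \emph{$\ell$-tile} is a half-open dyadic cube of side $\rho2^\ell$. For an $\ell$-tile $Q$, let $A(\ell,Q)$ be the set of inputs in $Q$ of scale at most $\ell$, and $B(\ell,Q)$ the set of those of scale exactly $\ell$. Let $\cA_\ell$ consist of the nonempty sets $A(\ell,\cdot)$ and the nonempty sets $B(j,\cdot)$ with $j>\ell$. Each partition refines the next, $\cA_H$ has one block, and the blocks of $\cA_0$ have at most $c\rho^D$ inputs.

A new block has the form $A=A(\ell,Q)$. Let $Q^+$ be the union of the $3^D$ $\ell$-tiles equal or adjacent to $Q$. Let $S$ consist of the outputs and of all neurons in $Q^+$ of scale $\ell+1$ or $\ell+2$. Then
\[
|S|\le c+c(3\rho/2)^D+c(3\rho/4)^D\le c(3\rho)^D\le c(144w^2)^D .
\]

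Take an $S$-free path from $A$ to a near neuron $u$. Suppose it has an interior node of scale above $\ell$. The first such node has scale $\ell+1$, and it lies in $Q^+$ by \eqref{eq:reach}. It thus belongs to $S$, a contradiction. So $u$ has scale at most $\ell+1$ and lies within $8w^22^\ell$ of $Q$.

Next take an $S$-free path from any input $i$ to $u$, and suppose it has an interior node of scale above $\ell$. The last such node has scale $\ell+1$ or $\ell+2$. By \eqref{eq:reach} it lies within $16w^22^\ell$ of $u$, hence in $Q^+$ and in $S$, again a contradiction. So all interior nodes have scale at most $\ell$. It follows that $i$ has scale at most $\ell+2$ and, by the same estimate, lies in $Q^+$.

The context is therefore covered by $6^D$ blocks $A(\ell-1,\cdot)$ and by at most $3^D$ blocks $B(j,\cdot)$ for each $j\in\{\ell,\ell+1,\ell+2\}$. All the nonempty ones belong to $\cA_{\ell-1}$.

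(b) Put two inputs in the same block of $\cA_\ell$ if they reach the same nodes of layer $\ell$. Then $\cA_0$ consists of singletons, each partition refines the next, and the last has one block. The nodes of layer $\ell$ reached from a block $A$ have intersecting receptive fields, so there are at most $\Delta$ of them. Let $S$ consist of these nodes and the output. Only the former are near, so the context is a union of at most $\Delta^2$ receptive fields of layer $\ell-1$. A block of $\cA_{\ell-1}$ inside one such field is determined by a subset of the at most $\Delta$ nodes whose fields meet it. Each field is thus a union of at most $2^\Delta$ blocks. \qed

\subsection{Theorem \ref{thm:main} and Corollary \ref{cor:bits}}\label{app:main}

Definition~\ref{def:multi} gives
\begin{equation}\label{eq:sizes}
N\le2cn,\qquad\Delta\le3c(8w+1)^D,\qquad L\le w(H+1),
\end{equation}
where $H=D^{-1}\log_2n$. Take the schedule of Proposition~\ref{prop:schedule}(a). For fixed $D,c,w$, the numbers $\kappa,q,\Delta$ are bounded, so $(2q\Delta)^L$ is polynomial in $n$. If $c$ and $w$ are polylogarithmic, then so are $q,\Delta,L$. Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:general}(a). Corollary~\ref{cor:bits} follows from part (b), because $\kappa$ depends only on $D$. \qed

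\subsection{Corollary \ref{cor:lip}}

We may take $M$ to be an integer. Let $\delta$ be the largest power of $1/2$ with $(L+1)\Gamma^L\delta\le\tau/2$. Round each input to the nearest point of $\delta\mathbb Z\cap[-M,M]$. Evaluate each neuron to accuracy $\delta/2$ and round it in the same way. The true values lie in $[-M,M]$, so the largest error $e_j$ up to depth $j$ satisfies $e_0\le\delta$ and $e_j\le\Gamma e_{j-1}+\delta$. The output error is at most $\tau/2$, and the cdf $G$ of the rounded network satisfies
\[
G(y-\tau/2)\le F(y)\le G(y+\tau/2).
\]
By \eqref{eq:sizes}, the rounded network is a $b$-bit NN with $2^b=\poly(n,M,1/\tau)$. Quantile lists of length $\lceil2^{b+2}N/\epsilon\rceil$ give tables for its inputs with total variation error at most $\epsilon/4$ in all. Corollary~\ref{cor:bits}, with accuracy $\epsilon/4$, then gives $\widehat G$ with $|\widehat G-G|\le\epsilon/2$. Take
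\[
\underline F(y)=\widehat G(y-\tau/2)-\epsilon/2,\qquad\overline F(y)=\widehat G(y+\tau/2)+\epsilon/2 .
\]
The four inequalities follow from those for $G$ and $\widehat G$. \qed

\subsection{Corollary \ref{cor:mrf}}

We write a standard block sampler for the field as a multiscale network. Choose a power of two $K=O(\log(2n/\epsilon))$ with $Cne^{-\alpha K}\le\epsilon/4$. If $K$ exceeds the side of the image, take that side instead. The \emph{ring} of a square is its outermost layer of pixels.

Tile the image by squares of side $K$, and give the tiles four colors according to the parities of their coordinates. Draw their rings one color after another. For a tile $Q$, let $Q^+$ again be its union with the adjacent tiles, none of which has its color. Draw the ring of $Q$ from the conditional law given the rings of earlier colors inside $Q^+$ and a fixed configuration outside $Q^+$.

The exact conditional law given all earlier rings is a mixture of laws of this form, with other configurations outside $Q^+$. By strong spatial mixing, the two differ by at most $Ce^{-\alpha K}$ times the size of the ring. The errors sum to at most $\epsilon/4$. There is no error if the image is a single tile.

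Next descend through the dyadic squares in each tile. Given the ring of a square, draw the rings of its four quarters jointly from their conditional law. By the Markov property this is exact. At scale $0$ every pixel has been drawn.

Each draw has $2^{O(K)}$ outcomes. Their probabilities concern a box of side at most $3K$, so row-by-row summation computes them in time $2^{O(K)}\poly(\beta)$. There are $O(n)$ draws. Implement each by inverse transform sampling from its own uniform input of $O(\log(2n/\epsilon))$ bits, with total additional error at most $\epsilon/4$.

Place each draw, its input and each ring at the scale and corner of the corresponding square. This uses boundedly many nodes per position, and boundedly many nodes of each scale on a path. Composing with the given NN yields a multiscale network with bounded parameters, independent inputs and $O(\log(2n/\epsilon))$ bits per node. Apply Corollary~\ref{cor:bits} with accuracy $\epsilon/2$. \qed

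\subsection{Theorem \ref{thm:universal}}

The partitions in Proposition~\ref{prop:schedule}(a) depend only on $w$ and on the scales and positions of the inputs. Choose $\eta,a,t,m$ and the initial lists as in case (a) of Appendix~\ref{app:general}, using the bounds \eqref{eq:sizes}. None of these depends on the network.

For each stage $\ell$, independently choose a uniformly random polynomial $h_\ell$ of degree less than $t$ over the field with $m^\kappa$ elements. Identify this field with $\{1,\dots,m\}^\kappa$. The values of $h_\ell$ at $m$ fixed distinct points are uniform and $t$-wise independent. If a new block $A$ merges $k\le\kappa$ blocks, use the first $k$ coordinates of the $j$-th value as indices into their lists. This defines the $j$-th entry of $\Omega_A$.

Fix a network and condition on $h_1,\dots,h_{\ell-1}$. The tests of Lemma~\ref{lem:pl} at stage $\ell$ are then fixed. For a test $T$, the variable $Z=m(\Omega_A(T)-\Pi_A(T))$ has the same $t$-th moment as under full independence. As $t$ is even, integrating Hoeffding's tail bound $2e^{-2u^2/m}$ gives
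\[
\mathbb EZ^t\le2\,(t/2)!\,(m/2)^{t/2}\le(tm)^{t/2}.
\]
Since $m\ge(t/\eta^2)^2$, Markov's inequality yields
\[
\pr(|Z|>\eta m)\le\Bigl(\frac t{m\eta^2}\Bigr)^{t/2}\le m^{-t/4}=m^{-a-1}.
\]
There are at most $Nm^a$ tests over all stages, so the probability that any of them fails is at most $N/m\le\epsilon/2$. If none fails, the final list is an $\epsilon/2$-sample by Lemma~\ref{lem:replace} and the bound on the initial error.

The concatenation of the final lists over all choices of $h_1,\dots,h_H$ is therefore an $\epsilon$-sample. It does not depend on the network, and its length is $m^{\kappa tH+1}=(n/\epsilon)^{O(\log n)}$. \qed

\subsection{Propositions \ref{prop:convex} and \ref{prop:hard}}\label{app:limits}

A convex subset of $\{\|x\|_1>n/2\}$ can be separated from the ball $\{\|x\|_1\le n/2\}$. It thus lies in a halfspace $\{v^Tx\ge n/2\}$ with $\|v\|_\infty=1$. By Hoeffding's inequality, this halfspace has probability at most $e^{-n/8}$. The set $\{\underline f>n/2\}$ has probability at least $1/4$ and meets each linear region of $\underline f$ in such a convex set. This proves Proposition~\ref{prop:convex}.

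For Proposition~\ref{prop:hard}, take a subset sum instance $a_1,\dots,a_n$ with target $a_0$, padded with zeros to fill an image. Let $X_i$ be uniform on $\{0,a_i\}$, and compute $f(x)=|\sum_ix_i-a_0|$ by sum pooling and one further neuron. Then $F(0)\ge2^{-n}$ if the instance has a solution, and $F(0)=0$ otherwise. \qed

\end{document}
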